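\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cube}{\mathsf{B}}
\newcommand{\disc}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}

\title{Multi-Level Cholesky Interpolation:\\ Fisher Information and the Cost of Global Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a kernel least-squares model usually takes one Cholesky factorization per candidate setting of its hyperparameters. We show how to share this work over the whole search space. Consider an analytic, polynomially conditioned family of $n\times n$ covariance matrices, with a fixed number $p$ of hyperparameters in a box of logarithmic side and with Fisher information $\Ot(n)$. We compute its entire hold-out error or likelihood surface, and a global minimizer, to inverse polynomial accuracy in $\Ot(n^\omega+n^{p/2})$ exact arithmetic operations. Here $n^\omega$ is the cost of one factorization. We prove that the Fisher information bound holds for every regularized Gaussian scale mixture, including the Mat\'ern and rational quadratic kernels, on arbitrary points of polynomial aspect ratio in any dimension. Four length scales of such a kernel can therefore be tuned globally for the cost of one factorization per fold, up to logarithms. The method interpolates partial Cholesky factorizations on nested cells. Interpolating complete factors can require $\Omega(n^{1/3})$ of them for a single length scale. For general families and $p\ge5$, the exponent $p/2$ cannot be lowered unless the Strong Exponential Time Hypothesis fails.
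\end{abstract}

\section{Introduction}

Kernel least-squares regression has a closed form solution, which one Cholesky factorization delivers. Choosing its hyperparameters is far more expensive, for three reasons:

\smallskip\noindent\textbf{a--} A change of length scale changes the kernel matrix by a matrix of full rank and moves its eigenvectors.

\smallskip\noindent\textbf{b--} The usual criteria are not convex, and local search can end at a poor solution~\cite{mw,johnson}.

\smallskip\noindent\textbf{c--} If the Fisher information is of order $n$, then the data can distinguish hyperparameters that differ by $n^{-1/2}$. A grid of this resolution in $p$ hyperparameters has $n^{p/2}$ points.

\smallskip\noindent With $k$ folds and $q$ candidates, cross-validation costs $O(kqn^\omega)$ operations. Throughout, $\omega\in(2,3]$ is any exponent for which matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. For the grid above the cost is $kn^{\omega+p/2}$.

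Kuang, Gittens and Hamid~\cite{kgh} attacked the factor $q$ for the ridge parameter $\lambda$. Their \textit{pi}Cholesky method computes a few Cholesky factors and interpolates the others. Our goal is to remove this factor for several hyperparameters that enter the matrix nonlinearly, with a guarantee of global optimality.

The direct extension of \textit{pi}Cholesky cannot do so, because some entries of the factor may vary very rapidly. Our key observation is that the Fisher information limits the number of directions in which this happens. If it is at most $F$, then on a cell of side $h$ the matrix is nearly constant on a subspace of codimension about $Fh^2$. We eliminate that subspace, interpolate the Schur complement, and repeat on smaller cells. The cells become more numerous as their matrices shrink, and at side about $F^{-1/2}$ no matrix is left.

Fix $p$. Let $M$ bound $n$, the magnitudes and conditioning of the input, and the inverse accuracy, and let $\Ot$ hide powers of $\log M$ that depend on $p$. We prove the following.
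\begin{enumerate}
\item For an analytic family with Fisher information $\Ot(n)$ on a box of side $\Ot(1)$, the hold-out error and the likelihood can be approximated uniformly and optimized globally in $\Ot(n^\omega+n^{p/2})$ exact arithmetic operations (Theorem~\ref{thm:main}). The cost of a factorization and the size of the grid are added, where grid search multiplies them.
\item Every regularized Gaussian scale mixture has Fisher information $\Ot(n)$ in its logarithmic length scales. This holds in every dimension, for any points whose nonzero scaled squared distances lie in $[1/M,M]$ (Theorem~\ref{thm:fisher}). Global $k$-fold cross-validation of $p$ length scales, the signal variance and $\lambda$ then costs $\Ot(k(n^\omega+n^{p/2}))$ (Theorem~\ref{thm:kernel}). This is $\Ot(kn^\omega)$ for $p\le4$, and $\Ot(kn^3)$ for $p\le6$.
\item For every non-Gaussian radial scale mixture with polynomial or faster decay, linear combinations of complete factors can need $\Omega(n^{1/3})$ terms when one of two length scales varies (Theorem~\ref{thm:plain}). For the general families of item 1 and $p\ge5$, the exponent $p/2$ is optimal under the Strong Exponential Time Hypothesis, SETH (Theorem~\ref{thm:seth}).
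\end{enumerate}

\section{Related Work}

For the ridge parameter, one SVD serves every value~\cite{hastie}, and sketching can lower the cost~\cite{wp}. The analysis in~\cite{kgh} bounds the error of quadratic interpolation of the factor by its third derivative. That paper also describes a multi-level search, which refines around the best value found and has no global guarantee. For one nonlinear parameter, the matrix can be interpolated and linearized~\cite{ek}, so that a single decomposition of a pencil serves all values. Applied line by line, this removes one dimension of a grid. Our running time is therefore of most interest for $p\ge2$.

Kernel entries have been interpolated in the length scale~\cite{kl}, and parametric low-rank approximations are available for kernels of small numerical rank~\cite{klmu}. Fast direct methods reduce the cost of each evaluation in low dimension~\cite{amb,sso}. We assume neither low rank nor low dimension. We know of no published method that tunes several length scales of a general scale mixture globally in nearly the time of one fit.

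Several of our ingredients have precedents. Subdividing a parameter domain and building a reduced model on each piece is the $hp$ reduced basis method~\cite{epr}. Interior point methods use a relative Frobenius norm bound to obtain updates of low rank~\cite{jklps}. Recursive Schur complements are used to answer many related queries on graphs~\cite{dkprs}. Counting distinguishable models by Fisher information is familiar from stochastic complexity~\cite{rissanen}. Our bound on the Fisher information uses the conjugation argument of Combes and Thomas~\cite{ct} and the ball growing of Awerbuch and Peleg~\cite{ap}.

\section{Multi-Level Interpolation Framework}

\subsection{Preliminaries}

A \emph{problem of order $n$} consists of a positive-definite $n\times n$ matrix $A(u)$, a vector $b(u)\in\R^n$ and a symmetric matrix $Q(u)$ of order $n+1$, all depending on $u\in\R^p$. For a fixed $\sigma\in\{0,1\}$ its \emph{criterion} is
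\begin{equation}\label{eq:f}
f(u)=\sigma\log\det A(u)+\begin{pmatrix}\theta\\1\end{pmatrix}^{\!\top}Q(u)\begin{pmatrix}\theta\\1\end{pmatrix},
\qquad \theta=A(u)^{-1}b(u).
\end{equation}
Let $A$ be a regularized kernel matrix and $b=y$ the training labels. The hold-out error $\|y_*-K_*(u)\theta\|^2$ has this form, where $K_*$ is the kernel matrix between validation and training points. So does the likelihood criterion $\log\det A+y^\top\theta$. The $k$-fold error is a sum of $k$ hold-out errors.

For positive-definite $A$ and symmetric $B$ put
\[
\FI(A,B)=\|A^{-1/2}BA^{-1/2}\|_F^2 .
\]
With $\partial_a=\partial/\partial u_a$, the quantity $\FI(A,\partial_aA)$ is twice the Fisher information about $u_a$ in the model $N(0,A(u))$~\cite{mm}. It depends only on the matrices. We make no statistical assumption on the labels.

We write $\cube(c,h)$ for the real cube and $\disc(c,h)$ for the complex polydisc with center $c$ and radius $h$, both closed. Unmarked norms are Euclidean or spectral. A polynomial of degree $r$ has degree at most $r$ in each variable. The \emph{grid} of a cube is its tensor grid of $(r+1)^p$ Chebyshev points. Constants may depend on $p$. We count exact real operations, including comparisons, square roots and logarithms.

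\subsection{Partial Cholesky Factorization}

Given a subspace $\mathcal V$, make an orthogonal change of basis, independent of $u$, so that $\mathcal V$ is spanned by the first block of coordinates. Eliminating this block gives the \emph{reduced problem}
\begin{equation}\label{eq:reduce}
\begin{gathered}
A'=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad b'=b_2-A_{21}A_{11}^{-1}b_1,\\
Q'=E^\top QE+\sigma(\log\det A_{11})\,ee^\top,\qquad
E=\begin{pmatrix}-A_{11}^{-1}A_{12}&A_{11}^{-1}b_1\\ I&0\\0&1\end{pmatrix},
\end{gathered}
\end{equation}
where $e$ is the last unit vector. The matrix $E$ maps $(A'^{-1}b',1)$ to $(A^{-1}b,1)$, and $\det A=\det A_{11}\det A'$. Hence the reduced problem has the same criterion. Its order is the codimension of $\mathcal V$. For a problem of order zero, the criterion is the scalar $Q$.

\subsection{Interpolation on Nested Cells}

Let the search space $\Omega$ be a cube of integer side $T$. Put $h_t=\frac14(8r)^{-t}$, and divide $\Omega$ into cubes of side $h_t$, the \emph{cells of level $t$}. For each such cell, with center $c$, Algorithm~\ref{alg} stores a problem with polynomial entries. This problem is accurate on $\cube(c,h_t)$, which has twice the side of the cell.

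\begin{algorithm}[h]
\caption{\textsc{Multi-Level Cholesky Interpolation}}\label{alg}
\textbf{Input:} A problem $(A,b,Q)$, a degree $r$, a depth $H$, and $\eta=\frac12(er)^{-p}$\\
\textbf{Output:} A piecewise polynomial approximation to $f$ on $\Omega$
\begin{algorithmic}[1]
\State For each cell of level $0$, with center $c$, interpolate $(A,b,Q)$ on the grid of $\cube(c,h_0)$
\For{$t=0,\dots,H-1$ and each cell of level $t+1$, with center $c$}
\State Let $(A,b,Q)$ be the problem stored for the parent cell
\State For each $u$ in the grid of $\cube(c,h_t/2)$ and each sign, find a subspace of largest dimension on which $\eta A(c)\pm(A(u)-A(c))$ is positive semidefinite
\State Let $\mathcal V$ be the intersection of these subspaces
\State Evaluate~\eqref{eq:reduce} on the grid of $\cube(c,h_{t+1})$, interpolate, and store the result
\EndFor
\State Return the polynomials $Q$ stored at level $H$
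\end{algorithmic}
\end{algorithm}

\noindent\textbf{Computational Complexity}: Let the parent problem have order $m$. A symmetric matrix of order $m$ can be factored as $PLDL^\top P^\top$ in $O(m^\omega)$ operations, where $P$ is a permutation, $L$ is unit triangular and $D$ has diagonal blocks of order at most two~\cite{dp}. Diagonalizing these blocks and setting the negative coordinates to zero gives a subspace for line 4. Null spaces, orthonormal bases, inverses and determinants also cost $O(m^\omega)$~\cite[Chapter 16]{bcs}. One cell therefore costs $r^{O(1)}(m+1)^\omega$ operations.

\section{Theoretical Analysis}

Two things must be shown. The orders of the stored problems must fall quickly enough to pay for the growing number of cells. The reduced problems must also be smooth enough for a fixed small degree to work at every level. The first follows from the Fisher information bound, which elimination preserves. The second follows because a polynomial that is nearly constant on a grid is nearly constant on a complex polydisc.

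\subsection{Performance Guarantee}

Let $F\ge n$ and $M\ge\max(3,F,T,1/\varepsilon)$. We assume the following for every $c\in\Omega$.
\begin{itemize}
\item[(H1)] $A$, $b$ and $Q$ are holomorphic near $\disc(c,1)$ and have norm at most $M$ on it.
\item[(H2)] $A(u)\succeq M^{-1}I$ on $\cube(c,1)$.
\item[(H3)] $\FI(A(u),\partial_aA(u))\le F$ on $\cube(c,1)$, for $a=1,\dots,p$.
\end{itemize}
Theorem~\ref{thm:main} shows that $f$ can then be approximated and minimized to accuracy $\varepsilon$ in
\begin{equation}\label{eq:cost}
\Ot\Big(T^p\big[\,n^\omega(F/n)^{p/2}+F^{p/2}\,\big]\Big)
\end{equation}
operations. The first term comes from cells of side $\sqrt{n/F}$, where the matrices start to shrink. The second counts the cells of side $F^{-1/2}$, where they disappear. If $F=\Ot(n)$ and $T=\Ot(1)$, the bound is $\Ot(n^\omega+n^{p/2})$.

\subsection{Proof of the Performance Guarantee}

We begin with the matrix form of the data processing inequality for Fisher information.

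\begin{theorem}\label{thm:dp}
Let the matrices $A,\hat A,A_s$ be positive-definite and $B,B_s$ symmetric.
\begin{enumerate}
\item[(i)] If $R^\top AR\preceq cI$, then $\|R^\top BR\|_F^2\le c^2\,\FI(A,B)$.
\item[(ii)] If $A\preceq c\hat A$, then $\FI(\hat A,B)\le c^2\,\FI(A,B)$. Also $\FI(\sum_sA_s,\sum_sB_s)\le\sum_s\FI(A_s,B_s)$.
\item[(iii)] The Schur complement in~\eqref{eq:reduce} satisfies $\FI(A',\partial_aA')\le\FI(A,\partial_aA)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), write $R^\top BR=U^\top(A^{-1/2}BA^{-1/2})U$ with $U=A^{1/2}R$, and note that $\|U\|^2\le c$. For (ii), first take $R=\hat A^{-1/2}$. Then apply (i) to $\bigoplus A_s$ and $\bigoplus B_s$, with $R$ a stack of copies of $(\sum A_s)^{-1/2}$.

For (iii), let $S=\binom{-A_{11}^{-1}A_{12}}{I}$, so that $A'=S^\top AS$. The first block of $AS$ and the second block of $\partial_aS$ vanish. Hence $\partial_aA'=S^\top(\partial_aA)S$. Apply (i) with $R=SA'^{-1/2}$.
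\end{proof}

Next we record the classical facts about interpolation that we need.

\begin{theorem}\label{thm:interp}
Let $r\ge2$ and let $G$ be matrix-valued.
\begin{enumerate}
\item[(i)] Let $G$ be a polynomial of degree $r$. Its largest norm on $\cube(c,h)$ is at most $r^p$ times its largest norm on the grid. Its largest norm on $\disc(c,h/r)$ is at most $e^p$ times its largest norm on $\cube(c,h)$.
\item[(ii)] Let $G$ be holomorphic with norm at most $1$ on $\disc(c,4h)$, and let $\tilde G$ interpolate it on the grid of $\cube(c,h)$. Then $G-\tilde G$ and $h\,\partial_a(G-\tilde G)$ have norm $O(r^{p+2}2^{-r})$ on $\cube(c,h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By testing against unit vectors we may assume that $G$ is scalar. In one variable the Lebesgue constant is at most $1+\frac2\pi\log(r+1)\le r$~\cite{trefethen}. The disc of radius $1/r$ lies inside the Bernstein ellipse of $[-1,1]$ with parameter $e^{1/r}$, on which a polynomial of degree $r$ grows by at most a factor $e$. Using these bounds in each variable gives (i).

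For (ii), let $Z$ be the sum of the Taylor terms of $G$ in which some exponent exceeds $r$. Cauchy's estimates give $|Z|\le p2^{p-r}$ on $\disc(c,2h)$, and hence $h|\partial_aZ|\le p2^{p-r}$ on $\cube(c,h)$. We have $G-\tilde G=Z-\tilde Z$. Bound $\tilde Z$ by (i), and $h\,\partial_a\tilde Z$ by Markov's inequality, which costs a factor $r^2$.
\end{proof}

The following result describes the subspace chosen in lines 4 and 5.

\begin{theorem}\label{thm:subspace}
Let $A$ be a polynomial of degree $r$ that is positive-definite on $\cube(c,h)$, with $\FI(A,\partial_aA)\le4F$ there for all $a$. Construct $\mathcal V$ as in lines 4 and 5 from the grid of $\cube(c,h)$. Then $\mathcal V$ has codimension at most $\kappa Fh^2$, where $\kappa=16p^2(r+1)^p/\eta^2=O(r^{3p})$. Moreover
\begin{equation}\label{eq:near}
\|A_{11}(c)^{-1/2}A_{11}(z)A_{11}(c)^{-1/2}-I\|\le\tfrac12\qquad\text{for all }z\in\disc(c,h/r).
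\end{equation}
\end{theorem}

\begin{proof}
Fix a grid point $u$, and let $\nu_i$ be the eigenvalues of $A(c)^{-1}A(u)$. In the metric $\|A^{-1/2}\,dA\,A^{-1/2}\|_F$, the distance from $A(c)$ to $A(u)$ is $(\sum_i\log^2\nu_i)^{1/2}$~\cite[Theorem 6.1.6]{bhatia}. The image of the segment from $c$ to $u$ has length at most $2ph\sqrt F$. Thus
\[
\sum_i\log^2\nu_i\le4p^2Fh^2 .
\]
If $|\nu_i-1|>\eta$, then $|\log\nu_i|>\eta/2$. So there are at most $16p^2Fh^2/\eta^2$ such eigenvalues. By Sylvester's law of inertia, their number is the sum of the codimensions of the two subspaces chosen at $u$. Summing over the grid bounds the codimension of $\mathcal V$.

The matrix in~\eqref{eq:near} is a polynomial of degree $r$ in $z$. By the choice of $\mathcal V$ it has norm at most $\eta$ on the grid. Theorem~\ref{thm:interp}(i) bounds it by $(er)^p\eta=\frac12$ on the polydisc.
\end{proof}

\begin{theorem}\label{thm:main}
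Fix $p$ and assume (H1)--(H3). Let $r=\lceil C\log^3M\rceil$ for a sufficiently large constant $C$, and let $H\ge1$ be the least integer with $\kappa Fh_{H-1}^2<1$. Then Algorithm~\ref{alg} returns a piecewise polynomial $\tilde f$ with $|\tilde f-f|\le\varepsilon$ on $\Omega$. It evaluates the input at $\Ot(T^p)$ points, and its number of operations is bounded by~\eqref{eq:cost}. Within the same bound one finds $\hat u\in\Omega$ with $f(\hat u)\le\min_\Omega f+3\varepsilon$. Each later evaluation of $\tilde f$ costs $\Ot(1)$.
\end{theorem}

\begin{proof}
Since $\kappa=O(r^{3p})$ and $h_{t+1}=h_t/(8r)$, we have $H=O(\log M)$ with a constant independent of $r$. We also have $1/h_H\le r^{O(1)}\sqrt F$.

\emph{Accuracy.} Put $\tau_t=1+(t+1)/(H+1)\le2$. We show by induction that a problem stored at level $t$, with center $c$ and criterion $f_t$, satisfies on $\cube(c,h_t)$
\begin{equation}\label{eq:inv}
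(\tau_tM)^{-1}I\preceq A\preceq\tau_tMI,\qquad
\FI(A,\partial_aA)\le\tau_t^2F,\qquad |f_t-f|\le(\tau_t-1)\varepsilon .
\end{equation}
We also track bounds $\beta_t,\zeta_t\ge M$ for $\|b\|$ and $\|Q\|$ on these cubes.

Let $c$ be the center of a cell of level $t+1$. The cube $\cube(c,h_t/2)$ lies in the cube on which the parent satisfies~\eqref{eq:inv}. So Theorem~\ref{thm:subspace} applies, and~\eqref{eq:near} holds on $\disc(c,h_t/(2r))=\disc(c,4h_{t+1})$. On this polydisc $\|A_{11}^{-1}\|\le4M$, and $\log\det A_{11}$ extends holomorphically with modulus at most $n\log(4M)$. By Theorem~\ref{thm:interp}(i), the norms of $A$, $b$ and $Q$ there are $O(M)$, $O(\beta_t)$ and $O(\zeta_t)$. The reduced problem is therefore holomorphic on the polydisc, with
\[
\|A'\|=O(M^3),\qquad\|b'\|=O(M^2\beta_t),\qquad\|Q'\|=O(M^4\beta_t^2\zeta_t).
\]
By Theorem~\ref{thm:interp}(ii) the interpolants obey bounds of the same form, with constants independent of $r$. Starting from $\beta_0,\zeta_0=O(M)$, we get $\log\beta_t=O((t+1)\log M)$ and $\log\zeta_t=O((t+1)^2\log M)$. Hence all these norms are at most $\Xi=\exp(O(\log^3M))$, again independently of $r$. On $\cube(c,h_{t+1})$, the interpolation errors and their first derivatives are at most
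\[
\delta=r^{O(1)}2^{-r}\,\Xi\sqrt F .
\]

The exact reduced problem satisfies~\eqref{eq:inv} with the parent's $\tau_t$. Indeed $A'^{-1}$ is a principal submatrix of $A^{-1}$, the Fisher information does not grow by Theorem~\ref{thm:dp}(iii), and the criterion is unchanged. If $\delta\le1/(4M)$, interpolation moves the eigenvalues by at most $\delta$. It increases $\sqrt{\FI}$ by at most $M^{O(1)}\delta$, by Theorem~\ref{thm:dp}(ii) and the triangle inequality. It changes~\eqref{eq:f} by at most $\Xi^{O(1)}\delta$. By choosing $C$ large we make $\delta$ smaller than any prescribed power of $1/\Xi$. The increase from $\tau_t$ to $\tau_{t+1}$ then absorbs all three changes. Level $0$ is handled by the same estimate, applied to the input on $\disc(c,1)=\disc(c,4h_0)$. This proves~\eqref{eq:inv}.

A problem of level $t+1$ has order at most $\kappa Fh_t^2$. At level $H$ the order is thus zero, and $f_H=Q$ is a polynomial within $\varepsilon$ of $f$.

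\emph{Cost.} The problems of level $t$ have order at most $\min(n,r^{O(1)}Fh_t^2)$. There are $(8rT/h_t)^p$ cells of level $t+1$, so this level costs
\[
r^{O(1)}\,T^ph_t^{-p}\big(1+\min(n,Fh_t^2)^\omega\big).
\]
The function $h^{-p}\min(n,Fh^2)^\omega$ decreases for $h\ge\sqrt{n/F}$ and is a pure power below that point. For $h\ge F^{-1/2}$ it is therefore at most $n^\omega(F/n)^{p/2}+F^{p/2}$. Levels with $h_t<F^{-1/2}$ cost $r^{O(1)}T^pF^{p/2}$, by the bound on $1/h_H$. Summing over the levels gives~\eqref{eq:cost}.

\emph{Minimization.} Feasibility of a fixed number of polynomial inequalities of degree $O(r)$ in a fixed number of variables can be decided in $r^{O(1)}$ operations~\cite{renegar}. On each cell of level $H$, bisect first on the value and then on the coordinates. The polynomial and its gradient are at most $\exp(\Ot(1))$ in size, so $\Ot(1)$ steps give an $\varepsilon$-minimizer on the cell. Return the best of these points.
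\end{proof}

\section{The Fisher Information of a Kernel Matrix}

We now verify (H3) for a large class of kernels. Let $x_1,\dots,x_n\in\R^d$. For $a=1,\dots,p$, let $x_i^a$ consist of the coordinates of $x_i$ in the $a$th group of features. The groups may overlap. A \emph{Gaussian scale mixture} has kernel matrix
\begin{equation}\label{eq:mix}
K_{ij}(u)=\int\exp\Big(-\sum_{a=1}^pt_a\,e^{u_a}\|x_i^a-x_j^a\|^2\Big)\,d\mu(t),
\end{equation}
where $\mu$ is a probability measure on $[0,\infty)^p$. The $a$th length scale is $e^{-u_a/2}$. Measures on the diagonal $t_1=\dots=t_p$ give all normalized continuous radial kernels that are positive-definite in every dimension~\cite{schoenberg}. These include the Gaussian, Laplace, Mat\'ern and rational quadratic kernels. Other measures give their products and convex combinations.

The main step concerns the Gaussian kernel. In the next three theorems $0<\lambda\le1$ and $\ell=\log(100n/\lambda)$. For a set $\mathcal G$ of coordinates we put
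\[
K_{ij}=e^{-\|x_i-x_j\|^2/2},\qquad A=K+\lambda I,\qquad B_{ij}=K_{ij}\sum_{l\in\mathcal G}(x_{il}-x_{jl})^2 .
\]
Summing over the coordinates one at a time would introduce a factor depending on $d$. The first theorem avoids it for points in a ball.

\begin{theorem}\label{thm:local}
If the points indexed by $S$ lie in a ball of radius $R\ge\sqrt\ell$, then $\FI(A_{SS},B_{SS})\le576R^4|S|$.
\end{theorem}

\begin{proof}
Center the ball at the origin and drop the subscripts $S$. Let $X_l=\operatorname{diag}(x_{il})_{i\in S}$. We have $K=\sum_{s\ge0}K_s$ with positive semidefinite terms
\[
(K_s)_{ij}=e^{-\|x_i\|^2/2}\,e^{-\|x_j\|^2/2}\,(x_i^\top x_j)^s/s!,
\]
and $\sum_lX_lKX_l=\sum_ssK_s$. For $s>6R^2$ we have $s\le e^{s/2}\le e^{s-3R^2}$. Therefore
\[
\sum_{s>6R^2}s\operatorname{tr}K_s\le e^{-3R^2}\sum_ie^{(e-1)\|x_i\|^2}\le ne^{-R^2}\le\lambda .
\]
Since $\sum_lX_l^2\preceq R^2I$, it follows that
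\[
\sum_lX_lAX_l\preceq6R^2K+\lambda(1+R^2)I\preceq6R^2A .
\]
Put $Y_l=A^{1/2}X_lA^{-1/2}$, and let sums now run over $l\in\mathcal G$. Then $\sum Y_l^\top Y_l\preceq6R^2I$.

We have $B=\sum(X_l^2A+AX_l^2-2X_lAX_l)$, because the terms containing $\lambda$ cancel. Thus
\[
A^{-1/2}BA^{-1/2}=\sum(Y_l^2)^\top+\sum Y_l^2-2\sum Y_l^\top Y_l .
\]
The matrix $\sum Y_l^2$ is the block row of the $Y_l$ times their block column. The column has spectral norm at most $(6R^2)^{1/2}$. The row has Frobenius norm $(\operatorname{tr}\sum Y_l^\top Y_l)^{1/2}\le(6R^2|S|)^{1/2}$. Hence $\|\sum Y_l^2\|_F\le6R^2\sqrt{|S|}$. The same bound holds for $\sum Y_l^\top Y_l$, and the claim follows.
\end{proof}

To remove the restriction to a ball, we show that the inverse is local.

\begin{theorem}\label{thm:decay}
For every index set $S$ and all $i,j\in S$, $\ |(A_{SS}^{-1})_{ij}|\le\frac2\lambda\, e^{-\|x_i-x_j\|/\sqrt\ell}$.
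\end{theorem}

\begin{proof}
Drop the subscripts $S$. Let $\|\alpha\|=\ell^{-1/2}$ and $W=\operatorname{diag}(e^{\alpha^\top x_i})$. Let $\xi$ be standard Gaussian in $\R^d$, and put $v_i=e^{\ii\xi^\top x_i}$. Completing the square gives
\[
(WKW^{-1})_{ij}=e^{1/(2\ell)}e^{-\|x_i-x_j-\alpha\|^2/2}=e^{1/(2\ell)}\,\E\big[e^{-\ii\xi^\top\alpha}v_i\overline{v_j}\big].
\]
The symmetric part of this real matrix is $e^{1/(2\ell)}\E[\cos(\xi^\top\alpha)\,vv^*]$. The cosine is negative with probability at most $2e^{-\pi^2\ell/8}\le2e^{-\ell}$, and $\|v\|^2\le n$. So the symmetric part is at least $-4ne^{-\ell}I\succeq-\frac\lambda2I$. Consequently $\|WA^{-1}W^{-1}\|\le2/\lambda$. Now choose $\alpha$ in the direction of $x_i-x_j$.
\end{proof}

\begin{theorem}\label{thm:gauss}
For arbitrary points in any dimension, $\FI(A,B)=O(n\ell^{11})$.
\end{theorem}

\begin{proof}
Let $A=LL^\top$ be the Cholesky factorization and $U=L^{-\top}$. Then $U^\top AU=I$ and $\FI(A,B)=\|U^\top BU\|_F^2$. Column $i$ of $U$ is $L_{ii}A_i^{-1}e_i$ padded with zeros, where $A_i$ is the leading block of order $i$. As $L_{ii}\le\sqrt2$, Theorem~\ref{thm:decay} gives $|U_{ji}|\le\frac3\lambda e^{-\|x_i-x_j\|/\sqrt\ell}$.

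Put $\rho=10\ell^{3/2}$. Obtain $\tilde U$ from $U$ by deleting the entries with $\|x_i-x_j\|>\rho$, and let $Z=\tilde U^\top B\tilde U$. Then $\|U-\tilde U\|_F\le e^{-9\ell}$, while $\|U\|$, $\|A\|$ and $\|B\|$ are at most $e^\ell$. Hence $\tilde U^\top A\tilde U\preceq2I$ and $\|Z-U^\top BU\|_F\le1$. If $\|x_i-x_j\|>3\rho$, then $Z_{ij}$ involves only entries of $B$ of size at most $\rho^2e^{-\rho^2/2}\le e^{-10\ell}$, and so $|Z_{ij}|\le1/n$. It remains to bound the sum of $Z_{ij}^2$ over pairs at distance at most $3\rho$.

We cover the points by \emph{cores}, in phases. At the start of a phase all uncovered points are active. Pick an active point, and grow a ball around it from radius zero in steps of $8\rho$. Stop when the next step would at most double the number of active points in the ball. This takes at most $\log_2n$ steps. The active points in the ball form a core, and all points in the next larger ball become inactive. Repeat until no point is active.

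Each phase covers at least half of the uncovered points, so there are $O(\ell)$ phases. For a core, let $S$ index all data points within $4\rho$ of it. Cores of one phase are more than $8\rho$ apart, so their sets $S$ are disjoint. Thus the sets $S$ have total size $O(n\ell)$, and each lies in a ball of radius $O(\rho\ell)$.

Fix a core. The columns of $\tilde U$ belonging to points within $3\rho$ of it are supported in $S$. Apply Theorem~\ref{thm:dp}(i) to these columns, and then Theorem~\ref{thm:local}. The pairs with $i$ in the core and $\|x_i-x_j\|\le3\rho$ contribute at most $4\,\FI(A_{SS},B_{SS})=O(\rho^4\ell^4|S|)$. The sum over all cores is $O(n\rho^4\ell^5)=O(n\ell^{11})$.
\end{proof}

\begin{theorem}\label{thm:fisher}
Let $K$ be given by~\eqref{eq:mix}, and let $M\ge\max(3,n,1/\lambda)$. Suppose that each number $e^{u_a}\|x_i^a-x_j^a\|^2$ is zero or lies in $[1/M,M]$. Then for each $a$
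\[
\FI\big(K(u)+\lambda I,\ \partial_aK(u)\big)=O(n\log^{2p+11}M),
\]
with a constant that depends only on $p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dp}(ii) we may assume $\lambda\le1$. If $\mu$ is a point mass at $t$, concatenate the vectors $\sqrt{2t_ae^{u_a}}\,x_i^a$. Then $K$ is the Gaussian kernel matrix of the new points and $\partial_aK=-B/2$, so Theorem~\ref{thm:gauss} applies.

In general we replace $\mu$ by a measure with few atoms. Let $\delta=c\lambda/n$ for a small constant $c$. Consider the functions $e^{-st}$ and $st\,e^{-st}$ of $t\ge0$, for $s\in\{0\}\cup[1/M,M]$. Each is within $\delta$ of a constant for $t\le\delta/M$, and also for $t\ge2M\log(1/\delta)$. Each is bounded by $1$ in the sector $|\arg t|\le\pi/4$. So on any interval $[t_0,2t_0]$ it is within $\delta$ of a Taylor polynomial of degree $O(\log(1/\delta))$. All these functions are thus within $\delta$ of one space of bounded piecewise polynomials, of dimension $O(\log^2M)$.

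The integrands of all entries of $K$ and $\partial_aK$ are products of $p$ such functions, up to sign. They are uniformly within $O(\delta)$ of the tensor product space, which has dimension $J=O(\log^{2p}M)$. The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's theorem, some probability measure $\hat\mu$ with at most $J+1$ atoms therefore has the same integrals as $\mu$ on this space.

For small $c$, the kernel matrix $\hat K$ of $\hat\mu$ satisfies $\|K-\hat K\|_F\le\lambda/2$ and $\|\partial_aK-\partial_a\hat K\|_F\le\lambda/2$. In particular $\hat K+\lambda I\preceq2(K+\lambda I)$, and
\[
\FI(K+\lambda I,\partial_aK)^{1/2}\le2\,\FI(\hat K+\lambda I,\partial_a\hat K)^{1/2}+1 .
\]
The matrix $\hat K+\lambda I$ is a convex combination of at most $J+1$ regularized Gaussian kernel matrices. Also $\FI$ is unchanged when both arguments are multiplied by the same positive weight. Theorems~\ref{thm:dp}(ii) and~\ref{thm:gauss} complete the proof.
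\end{proof}

Our guarantee for kernel regression now follows.

\begin{theorem}\label{thm:kernel}
Fix $p$ and let $M\ge\max(3,n,1/\varepsilon)$. Let $K$ be any Gaussian scale mixture on $n$ points in any dimension. Suppose that $|y_i|\le M$ and that the nonzero squared distances within each feature group lie in $[1/M,M]$. Consider regression with kernel $wK(u)$ and ridge parameter $\lambda$, where $e^{u_1},\dots,e^{u_p},w,\lambda$ range over $[1/M,M]$.

Then a uniform $\varepsilon$-approximation of the $k$-fold cross-validation error, and a setting within $\varepsilon$ of its global minimum, can be computed from $\Ot(1)$ evaluations of $K(u)$ in $\Ot(k(n^\omega+n^{p/2}))$ operations. The same holds for the likelihood criterion, without the factor $k$.
\end{theorem}

\begin{proof}
Fix $w$, $\lambda$ and a fold. The range of $u$ lies in a cube of side $T=O(\log M)$. For $|\operatorname{Im}u_a|<\pi/2$ the entries~\eqref{eq:mix} are holomorphic and bounded by $1$. So (H1) and (H2) hold with $M^{O(1)}$ in place of $M$. Theorem~\ref{thm:fisher}, with ridge parameter $\lambda/w$, gives (H3) with $F=\Ot(n)$. Theorem~\ref{thm:main} applies, and we can use the same cells for every fold, $w$ and $\lambda$.

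Now fix a real $u$, and let $(\log w,\log\lambda)$ move in a complex polydisc of radius $1$ about a point of its range. The matrix $wK+\lambda I$ is normal, and its eigenvalues have real part at least $\cos(1)/(eM)$. So the criterion is holomorphic and bounded by $M^{O(1)}$ there. By Theorem~\ref{thm:interp}(ii), interpolation of degree $O(\log M)$ on $O(\log^2M)$ squares recovers it to accuracy $\varepsilon/6$.

Run Algorithm~\ref{alg} for each fold at each of these $\Ot(1)$ nodes $(w,\lambda)$, with accuracy $M^{-C}$ for a large constant $C$. Sum over the folds and interpolate over the nodes. By Theorem~\ref{thm:interp}(i), the resulting piecewise polynomial in $p+2$ variables has error at most $\varepsilon/3$. It has $\Ot(n^{p/2})$ pieces, and we minimize it as in Theorem~\ref{thm:main}.
\end{proof}

\section{Worst-Case Instances}

\subsection{Interpolating Complete Factors}

Any scheme in the style of \textit{pi}Cholesky returns linear combinations of stored matrices. The next result applies to all such schemes, even if their nodes and coefficients depend on the data.

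\begin{theorem}\label{thm:plain}
Let $\varphi(s)=\int e^{-st}d\mu(t)$, where $\mu$ is a probability measure on $[0,\infty)$ that is not a point mass. Assume $\varphi(s)=O(s^{-\nu})$ for some $\nu>0$. Let $L(\gamma)$ be the Cholesky factor of $K+I$, where $K_{ij}=\varphi(\gamma\|x_i^1-x_j^1\|^2+\|x_i^2-x_j^2\|^2)$.

There is $c>0$ such that, for infinitely many $n$, some $n$ points have the following property. Any linear space of matrices that comes within Frobenius distance $c$ of $L(\gamma)$ for every $\gamma\in[1,2]$ has dimension at least $cn^{1/3}$. The nonzero distances within each group lie in $[1,n^{O(1)}]$.
\end{theorem}

\begin{proof}
Constants here depend on $\varphi$. For $s\in[1,2]$, a \emph{block} consists of $m$ orthonormal vectors in the first group of coordinates, then $m$ orthogonal vectors of squared length $s$ in the second, and then the origin. Let $v_s(\gamma)\in[1,\sqrt2]$ be the last diagonal entry of its Cholesky factor. Its square is the conditional variance at the origin. By symmetry it suffices to condition on the averages over the two sets of $m$ points. Thus $v_s^2=2-g^\top(G+\Sigma/m)^{-1}g$, where
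\[
g=\begin{pmatrix}\varphi(\gamma)\\\varphi(s)\end{pmatrix},\qquad
G=\begin{pmatrix}\varphi(2\gamma)&\varphi(\gamma+s)\\\varphi(\gamma+s)&\varphi(2s)\end{pmatrix},\qquad
\Sigma=\operatorname{diag}\big(2-\varphi(2\gamma),\,2-\varphi(2s)\big).
\]

The matrix $G$ is the Gram matrix of $\psi_\gamma$ and $\psi_s$ in $L^2(\mu)$, where $\psi_s(t)=e^{-st}$. The functions $\psi_s$ and $(\psi_\gamma-\psi_s)/(\gamma-s)$ depend smoothly on $(\gamma,s)\in[1,2]^2$. They are linearly independent, also in the limit $\gamma=s$, because $\mu$ is not a point mass. Hence $\det G\ge c_1(\gamma-s)^2$, and the squared norm $P_2(\gamma,s)$ of the projection of $1$ on their span is Lipschitz.

Write $\det(G+\Sigma/m)=\det G+\chi/m$, where $\chi$ lies between two positive constants. Put $P_1=g^\top\operatorname{adj}(\Sigma)g/\chi$. The adjugate is linear for matrices of order two, so
\[
v_s(\gamma)^2=2-P_2+\frac{P_2-P_1}{1+m\det G/\chi}.
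\]
At $\gamma=s$ we have $P_1\le\varphi(s)^2/\varphi(2s)$, the squared norm of the projection of $1$ on $\psi_s$ alone. The residual of that projection has inner product $\varphi'(s)-\varphi(s)\varphi'(2s)/\varphi(2s)$ with $\partial_s\psi_s$. This is nonzero, since $\varphi$ is strictly log-convex. By compactness $P_2-P_1$ is at least a positive constant at $\gamma=s$. Therefore
\[
v_s(\gamma)=\sqrt{2-P_2(\gamma,s)}+\pi_s(\gamma),\qquad \pi_s(s)\ge c_2,\qquad|\pi_s(\gamma)|\le\frac{C}{1+m(\gamma-s)^2}.
\]

Fix a large constant $J$. Put $N=\lfloor\sqrt m/J^2\rfloor$, $s_i=1+i/(N+1)$ for $1\le i\le N$, and $h=J/\sqrt m$. Consider the matrix $\Delta_{ij}=v_{s_i}(s_j)-v_{s_i}(s_j+h)$. Its diagonal entries are at least $c_2-O(J^{-2}+h)$. The absolute off-diagonal sums of its rows and columns are $O(Nh+J^{-4})=O(1/J)$. For large $J$ and $m$, its singular values are thus at least $3c_2/4$.

Take one block for each $s_i$, so that $n=N(2m+1)$ and $N=\Theta(n^{1/3})$. Translate the blocks along a new coordinate of the second group, with a spacing $n^{O(1)}$ that makes all kernel values between blocks at most $n^{-10}$. We have $L_{ii}^{-2}=(A_i^{-1})_{ii}$, where $A_i\succeq I$ is a leading block of $K+I$. So the interaction changes each diagonal entry of $L$ by $O(n^{-9})$, and the singular values of $\Delta$ remain at least $c_2/2$.

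Suppose a space of dimension $q$ comes within $c_2/8$ of every $L(\gamma)$. Then $\Delta$ is within Frobenius distance $c_2\sqrt N/4$ of a matrix of rank at most $q$. Hence $(N-q)c_2^2/4\le Nc_2^2/16$, which gives $q\ge3N/4$.
\end{proof}

\subsection{The Exponent $p/2$}

In the $p$-Orthogonal Vectors problem we are given $p$ lists of $N$ vectors in $\{0,1\}^D$. We must decide whether one vector can be chosen from each list so that their coordinatewise product is zero. SETH implies that this takes time $N^{p-o(1)}$ when $D=\lceil\log^2N\rceil$~\cite{williams,vw}.

\begin{theorem}\label{thm:seth}
Fix $p\ge5$ and $\delta>0$. Consider problems on $[0,1]^p$ that satisfy (H1)--(H3) with $F=n$ and $M=n^{O(1)}$, and in which $A$ is an explicitly given trigonometric polynomial of bounded degree. Unless SETH fails, no algorithm approximates $\min_u\big(\log\det A(u)+y^\top A(u)^{-1}y\big)$ to within $1$ for all such problems in time $O(n^{p/2-\delta})$.
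\end{theorem}

\begin{proof}
Let $v_{a,0},\dots,v_{a,N-1}$ be the $a$th list. The Fej\'er kernel $\Phi(u)=\big(\frac{\sin\pi Nu}{N\sin\pi u}\big)^2$ has period $1$ and vanishes at $1/N,\dots,(N-1)/N$. It is at least $4/\pi^2$ for $|u|\le1/(2N)$, and its translates by $0,1/N,\dots,(N-1)/N$ sum to $1$. For each coordinate $l\le D$ put
\[
g_{al}(u)=\sum_{i=0}^{N-1}v_{a,i}[l]\,\Phi(u-i/N)=\operatorname{Re}\sum_{j=0}^{N-1}c_{alj}\,e^{2\pi\ii ju}\ \in[0,1].
\]
Sums of consecutive terms of this Fourier series are $O(\log N)$, by the $L^1$ bound on the Dirichlet kernel.

Let $W^2=(\pi/2)^{4p}(pDN+4)$. For each $l$ introduce complex unknowns that satisfy
\[
z_{l,1,0}=1,\qquad z_{l,a,j}=e^{2\pi\ii u_a}z_{l,a,j-1},\qquad
z_{l,a+1,0}=W_a\operatorname{Re}\sum_{j=0}^{N-1}c_{alj}z_{l,a,j},
\]
for $1\le a\le p$ and, in the middle equation, $1\le j<N$. Here $W_p=W$ and the other $W_a$ equal $1$. In real and imaginary parts this is a unit lower-triangular system $G(u)z=y$ of order $O(DN)$. Let $A=GG^\top$. Then $\log\det A=0$, and the criterion is
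\[
\|z\|^2=\sum_{l=1}^D\Big(N\sum_{a=1}^p\prod_{a'<a}g_{a'l}(u_{a'})^2+W^2\prod_{a=1}^pg_{al}(u_a)^2\Big).
\]
If an orthogonal choice exists, the criterion is at most $pDN$ at the corresponding multiples of $1/N$. Otherwise, round any $u$ to the nearest multiples of $1/N$. The vectors so selected share a coordinate equal to one, and the criterion at $u$ is at least $W^2(2/\pi)^{4p}=pDN+4$. An approximation to within $1$ separates the two cases.

It remains to check the hypotheses. A unit change in one right-hand side affects only the $O(N)$ unknowns with the same $l$. By the bound on Fourier sums, it changes the last of these by $O(W\log N)$ and the others by $O(\log N)$. Hence $\|G^{-1}\|_F^2=O(D^2N^2\log^2N)$. Since $\|\partial_aG\|\le2\pi$,
\[
\FI(A,\partial_aA)=\|G^{-1}\partial_aG+(G^{-1}\partial_aG)^\top\|_F^2=O(D^2N^2\log^2N).
\]
Pad $A$ with an identity block and $y$ with zeros, to an order $n=N^{2+o(1)}$ that exceeds this bound. Then (H1)--(H3) hold with $F=n$ and $M=n^{O(1)}$. As $G^{-1}$ is polynomially bounded, rounding $W$ and the $c_{alj}$ to $O(\log N)$ bits preserves these bounds and changes the criterion by $o(1)$. The instance can be written down in time $N^{4+o(1)}$. The supposed algorithm would thus solve $p$-Orthogonal Vectors in time $N^{4+o(1)}+N^{p-2\delta+o(1)}$.
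\end{proof}

\section{Conclusions \& Future Work}

For analytic, polynomially conditioned models with a fixed number of hyperparameters and nearly linear Fisher information, global tuning costs one factorization plus one operation per cell of side $n^{-1/2}$, up to logarithms. Regularized Gaussian scale mixtures meet these conditions on all data of polynomial aspect ratio. Interpolating partial factorizations achieves this bound even on data for which interpolating complete factors needs polynomially many of them.

Our results are asymptotic and count exact operations. The powers of the logarithm are large, and we have not analyzed rounding errors or run experiments. The conditional lower bound concerns general analytic families, so the term $n^{p/2}$ might still be reduced for scale mixtures. It also remains open whether the factor $k$ can be removed by sharing work between folds.

\end{document}
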